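# Matching the Hallucination Barriers: Near-Optimal Action Heads for Arbitrary Bounded Safe Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative robot policies decode Gaussian noise into actions. Soh and Lim showed that a decoder must contract, fold or stretch sharply to cover a thin or disconnected safe set without hallucinating. We prove nearly matching sufficient conditions at a fixed state, for actions in the unit cube of dimension $d\ge2$. Every density bounded by $1/\rho$, however rough, is within total variation $\eta$ of the image of a Gaussian under a smooth diffeomorphism with Lipschitz constant $(d/\eta)^{O(1)}$, independent of $\rho$. Its smallest singular value is at least $\rho^{1/d}/\Gamma$ and its pointwise condition number is at most $\Gamma$, where $\Gamma$ is polynomial in $d$, $1/\eta$ and $\log(e/\rho)$. Hence the precision trilemma is tight up to $\Gamma$ for every safe set of positive volume. We also show that $\Theta(\log(d/(\delta\eta)))$ invertible residual steps are sufficient, and necessary in the worst case, to generate an arbitrary distribution on the cube with tolerance $\delta$ and failure probability $\eta$. These are existence results and do not bound network size or training cost.

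## 1 Introduction

Many Vision-Language-Action (VLA) models and diffusion policies choose an action by passing Gaussian noise through a continuous map [2, 3]. Soh and Lim [1] call a physically invalid output an *action hallucination* and identify three structural causes. Separated modes force the map to stretch or to produce actions between them. Thin contact regions force it to collapse volume or to fold. Long horizons can make valid plans exponentially rare.

These barriers say what a reliable policy must do, but not what suffices. A safe set can have exponentially many components and fine structure at many scales. It might demand far more than volume and isoperimetry predict. Indeed, some bounded densities are not the Jacobian of any bi-Lipschitz map [14, 15]. The distinction matters for design: further exponential barriers would be a strong argument against continuous action heads.

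This paper shows that, at a fixed state and in dimension at least two, the known barriers determine the required regularity up to polynomial factors.

**Contributions.** For actions in $[0,1]^d$ with $d\ge2$, we prove:

- A **universal achievability theorem**. Every bounded density is approximated in total variation by an invertible head. Its Lipschitz bound is polynomial in the dimension and inverse error and does not depend on the target (Theorem 4).
- A **converse to the precision trilemma**. For every safe set of positive volume $\rho$, the fold–collapse bound is attained up to a factor polynomial in $d$, the inverse error and $\log(e/\rho)$ (Corollary 5).
- A **logarithmic law for refinement**. The worst-case number of invertible residual steps at tolerance $\delta$ and failure probability $\eta$ is $\Theta(\log(d/(\delta\eta)))$ (Theorem 7).

**Related Work.** Lower bounds for Lipschitz generators of separated modes appear in [1, 4, 5, 6], and for bi-Lipschitz flows in [7, 8]. On the positive side, Iske and Schönlieb [9] prove that bi-Lipschitz flows are dense in $L^1$, with constants that depend on the target. Álvarez-López et al. [10] give criteria for universality in Wasserstein distance and total variation. To our knowledge, no earlier result has constants that are both uniform over densities with a given bound and polynomial in the dimension.

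Our problem is also an approximate form of the prescribed Jacobian equation. Exact solutions exist for positive Hölder densities [13]. Bi-Lipschitz solutions can fail to exist for densities bounded above and below [14, 15, 16], so some error is unavoidable even with uniform noise. De Masi and Marchese [17] solve the equation outside a set that is small for a given singular measure.

We use several established ideas: Lipschitz truncation [18, 19], Klee's two-shear trick [20], partitions into boxes of bounded aspect ratio [21], and randomly shifted grids [22]. Compressing cells and then steering them as points is familiar from neural ODE control [11]. The main new ingredient is a recursion that removes accumulated distortion after each increase in density.

## 2 Preliminaries

**Action Heads.** As in the one-step analysis of [1], we fix the state and instruction. Valid actions, which may be chunks or whole plans, lie in $I=[0,1]^d$, and $d\ge2$ throughout. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. We write $|A|$ for volume and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The constants $c,C$ and those in $O(\cdot)$ are absolute.

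**Definition 1 (Action head).** An action head is a continuous map $F:\mathbb R^d\to\mathbb R^d$. Its action law is $F_\#\gamma$. For a Borel safe set $S\subseteq I$, its *active set* is $F^{-1}(S)$ and its *hallucination probability* is $1-\gamma(F^{-1}(S))$.

If $\nu(S)=1$ and $\mathrm{TV}(F_\#\gamma,\nu)\le\eta$, the head hallucinates with probability at most $\eta$. It also reproduces the mass of every union of modes to within $\eta$.

**Refinement and Tolerance.**

**Definition 2 (Step).** A step is a map $\mathrm{id}+u:\mathbb R^d\to\mathbb R^d$ with $\mathrm{Lip}(u)\le1/2$.

Steps model invertible residual blocks [12] and small Euler updates. Each is a bijection that multiplies distances by factors in $[1/2,3/2]$.

**Definition 3 (Tolerant generation).** A head $F$ *$(\delta,\eta)$-generates* $\nu$ if there is a coupling of $Z\sim\gamma$ and $A\sim\nu$ with $\Pr[\|F(Z)-A\|>\delta]\le\eta$.

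## 3 Matching the Precision and Topological Barriers

### 3.1 A Well-Conditioned Head for Every Bounded Density

Our main result assumes nothing about the smoothness of the target or the shape of its support.

**Theorem 4 (Universal achievability).** *Let $d\ge2$, $0<\rho\le1$ and $0<\eta\le1/2$. Set*
$$L=(d/\eta)^C,\qquad \Gamma=\big(d\log(e/\rho)/\eta\big)^C.$$
*For every probability measure $\nu$ on $I$ with density at most $1/\rho$, there is a $C^\infty$ diffeomorphism $F$ of $\mathbb R^d$ with $\mathrm{TV}(F_\#\gamma,\nu)\le\eta$ such that, at every $z\in\mathbb R^d$,*
$$\sigma_{\max}(DF(z))\le L,\qquad \sigma_{\min}(DF(z))\ge\frac{\rho^{1/d}}{\Gamma},\qquad \frac{\sigma_{\max}(DF(z))}{\sigma_{\min}(DF(z))}\le\Gamma .$$

The proof (Appendix B) raises the density in rounds. One round gains a polynomial factor by moving mass along a single generic direction. Composing rounds directly would multiply their distortions. We therefore rebuild each round so that it is a homothety on small tiles that carry almost all the mass, and start the next round only inside those tiles. The distortion stays in the gaps between tiles and does not accumulate.

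### 3.2 The Fold–Collapse Frontier

The precision trilemma of [1] rests on a volume estimate. Suppose $|S|=\rho$, and let $F$ be a $C^1$ head that is at most $N$-to-one on its active set, with $\sigma_{\min}(DF)\ge\sigma$ there. The area formula gives $\gamma(F^{-1}(S))\le(2\pi)^{-d/2}N\rho\,\sigma^{-d}$. A hallucination probability of at most $1/2$ therefore forces
$$\sigma\le(N\rho)^{1/d}.\tag{1}$$

**Corollary 5 (The trilemma is nearly tight).** *Let $d\ge2$ and $0<\eta\le1/2$. Let $S\subseteq I$ be any Borel set of volume $\rho>0$, and let $N=q^d$ for an integer $q\ge1$. There is a smooth head whose law is within total variation $\eta$ of the uniform law on $S$, which is $N$-to-one on its active set, and which satisfies there*
$$\sigma_{\min}(DF)\ge(N\rho)^{1/d}/\Gamma,\qquad \sigma_{\max}(DF)/\sigma_{\min}(DF)\le\Gamma .$$
*For $N=1$ it is a diffeomorphism.*

Since $L$ does not depend on $\rho$, we can also pass to singular targets, at the price of invertibility.

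**Corollary 6 (Arbitrary targets).** *Let $d\ge2$ and $0<\eta\le1/2$. For every Borel probability measure $\nu$ on $I$, some $(d/\eta)^C$-Lipschitz head satisfies $\mathrm{TV}(F_\#\gamma,\nu)\le\eta$.*

Polynomial growth is necessary: for $\eta\le1/10$, Theorem 7(ii) gives a target that needs Lipschitz constant $c\sqrt d/\eta$.

**Implications for VLAs.** Fix $d$, $\eta$ and a compact $C^1$ contact manifold of dimension $k<d$ in the interior of $I$. Its $\delta$-tube has volume of order $\delta^{d-k}$. The best smallest singular value of an invertible head is therefore $\delta^{(d-k)/d}$, up to a power of $\log(1/\delta)$.

This is much milder than squeezing the normal directions by $\delta$. The condition number can also be kept polylogarithmic in $1/\delta$. Precision forces volume to shrink, but the shrinkage can be shared almost equally among all directions. Corollary 6 goes further: a Lipschitz head can land exactly on any contact set with probability $1-\eta$ while matching a prescribed law on it.

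## 4 Refinement Steps and Long Horizons

We next ask how many steps are needed when each step is limited in both expansion and contraction. Proofs are in Appendix C.

**Theorem 7 (Logarithmic law for refinement).** *Let $d\ge2$ and $0<\delta,\eta\le1/10$.*

*(i) Every Borel probability measure on $I$ is $(\delta,\eta)$-generated by a composition of at most $C\log\frac{d}{\delta\eta}$ smooth steps.*

*(ii) Any head that $(\delta,\eta)$-generates the uniform law on $\{0,1\}^d$ has Lipschitz constant at least $c\sqrt d/\eta$. If it is a composition of $K$ steps, then $K\ge c\log\frac{d}{\delta\eta}$.*

When the safe set offers no tolerance, its volume can take the place of $\delta$.

**Theorem 8 (Refinement without tolerance).** *Let $d\ge2$ and $0<\eta\le1/2$. If $\nu$ has density at most $1/\rho$ on $I$, some composition $F$ of at most $C\log\frac d{\rho\eta}$ smooth steps satisfies $\mathrm{TV}(F_\#\gamma,\nu)\le\eta$.*

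By (1), a safe set of volume $\rho$ requires $K\ge d^{-1}\log_2(1/\rho)$. For fixed $d$ and $\eta$, the optimal number of steps is thus of order $\log(1/\rho)$ as $\rho\to0$, uniformly over all safe sets.

**Implications for VLAs.** Consider a head that outputs a whole plan of $T$ actions in $[0,1]^{d_0}$, so that $d=Td_0$. Fix $d_0$, $\eta$ and $\alpha\in(0,1)$, and suppose the valid plans have volume at least $\alpha^T$. Then $\rho^{1/d}\ge\alpha^{1/d_0}$. Theorem 4 gives a head with bi-Lipschitz constant $T^{O(1)}$ that samples valid plans almost uniformly.

If demonstrated plans remain valid under perturbations of size $T^{-O(1)}$, Theorem 7 reproduces them with $O(\log T)$ steps. This is consistent with the horizon barrier of [1], which bounds the success of a given policy through its per-step progress probabilities. Exponential rarity of valid plans does not by itself require exponential distortion.

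## 5 Conclusions, Discussion, and Future Work

At a fixed state, volume determines how much a reliable head must contract, up to the factor $\Gamma$. No arrangement of modes forces more than polynomial stretching. With a positive tolerance, dimension, precision and reliability each contribute one logarithm to the worst-case number of steps.

**Limitations and future work.** Our heads may need very long descriptions, and we do not show that training finds them. We do not arrange continuity in the state, and we have not optimized $C$. The heads of Theorems 4 and 8 are different constructions. It remains open whether $O\big(d^{-1}\log(1/\rho)+\log\Gamma\big)$ steps suffice in Theorem 8, and whether the factor $\log(e/\rho)$ is needed in the bound on $\sigma_{\min}$.

---

# Supplementary Material

Besides Gaussian isoperimetry, we use three published results.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.
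- **Stein's maximal theorem** [23]. The centered maximal operator over Euclidean balls is bounded on $L^2(\mathbb R^n)$, uniformly in $n$.
- **Random projections** [24]. If $\Pi$ projects onto a uniformly random subspace of dimension $k<d$ and $v$ is a unit vector, then
$$\Pr[\|\Pi v\|\le t]\le(e\,t^2d/k)^{k/2}.\tag{2}$$

Boxes are closed and axis-parallel, and are called disjoint if their interiors are. The *aspect* of a box is its longest side divided by its shortest. We write $tB$ for the concentric dilate of $B$, so that $|(1-\kappa)B|\ge(1-d\kappa)|B|$. Lebesgue measure on $B$ is $\lambda_B$, and the mass of a measure $\mu$ is $|\mu|$. Homotheties include translations.

## A Transport by Few Steps: Proofs and Additional Details

### A.1 Motions

A *motion* of $E\subseteq\mathbb R^d$ is a family of absolutely continuous paths $x(t)$, $0\le t\le1$, with $x(0)=x\in E$. We require that every pair of paths satisfy
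$$\|\dot x(t)-\dot y(t)\|\le k(t)\,\|x(t)-y(t)\|\quad\text{for a.e. }t,$$
with a common function $k$. The *cost* of the motion is $\int k$. A map on $E$ has cost at most $\ell$ if it is the endpoint of a motion of cost at most $\ell$.

By Grönwall's inequality, distances change by a factor of at most $e^\ell$ during such a motion. Costs add under composition. They are unchanged by inversion and by conjugation with a similarity. Translations are free.

**Lemma 9.** *(a) A map of cost $\ell$ on $E$ is the restriction of a composition of at most $3\ell+1$ steps. Conversely, a composition of $K$ steps has cost at most $K$.*

*(b) If a map acts on each coordinate of an orthonormal basis by a function with difference quotients in $[1/P,P]$, then its cost is at most $2\log P$.*

*Proof.* (a) Cut time into at most $3\ell+1$ intervals with $\int k\le1/3$ on each. On one interval, the displacement is a function of the starting position with Lipschitz constant at most $e^{1/3}-1<1/2$. Extend it by Kirszbraun's theorem. Conversely, the motion $x+tu(x)$ has $k(t)=1/(2-t)$.

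(b) Interpolate linearly from the identity. A coordinate difference with quotient $j$ changes at relative rate $(j-1)/(1-t+tj)$. This is monotone in $j$, and its absolute value integrates to $\log P$ for each of $j=P$ and $j=1/P$. ∎

We use two instances of (b).

- *Gaussian map.* Let $\Phi$ be the normal distribution function. For $\varepsilon\le1/2$, choose $R$ with $2\Phi(-R)=\varepsilon/d$. Then $\Phi'\ge\varepsilon/(2d)$ on $[-R,R]$. Extend $\Phi|_{[-R,R]}$ smoothly to $\mathbb R$ with slope in $[\varepsilon/(4d),1]$, and apply it to every coordinate. The resulting diffeomorphism $\psi_\varepsilon$ has cost $O(\log(d/\varepsilon))$, and $\mathrm{TV}((\psi_\varepsilon)_\#\gamma,\lambda_I)\le\varepsilon$.
- *Grid squeeze.* Given a cubical grid and $s,\kappa\in(0,1)$, a coordinatewise piecewise linear map shrinks the core $(1-\kappa)B$ of every grid cube by the factor $s$ about its center. Its slopes lie in $[s,1/\kappa]$, so its cost is $O(\log(1/(s\kappa)))$.

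### A.2 Routing Points

**Lemma 10 (Routing).** *Let $P\ge2$. Let $(a_i)_{i\le N}$ and $(b_i)_{i\le N}$ each be $1/P$-separated in a ball of radius $P$. Then $a_i\mapsto b_i$ has cost $O(\log P)$.*

*Proof.* A volume comparison gives $N\le(3P^2)^d$. Choose a random orthogonal splitting $\mathbb R^d=X\oplus Y$ with dimensions $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$, both at least $d/3$. Put $t=(3P^2)^{-6}/3$.

By (2), each projection shrinks a given vector by a factor below $t$ with probability at most $(3t)^{d/3}\le N^{-2}$. The two lists together contain fewer than $N^2$ pairs. So for some splitting, the points $\Pi_Xa_i$ are $t/P$-separated, and so are the points $\Pi_Yb_i$.

We first move $a_i$ to $\Pi_Xa_i+\Pi_Yb_i$. Scale $Y$ by $t/P^2$, move each point linearly to its scaled destination, and undo the scaling. In the middle phase, relative speeds are at most $4t/P$ and distances are at least $t/P$, so the cost is at most $4$. The scalings cost $O(\log P)$. Repeating with $X$ and $Y$ exchanged brings each point to $b_i$. ∎

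### A.3 Transport Along One Direction

**Lemma 11.** *Let $f\le M$ be a probability density on $I$ and $0<\varepsilon<1/2$. There is a bijection $G$ of $\mathbb R^d$ of cost $O(\log(dM/\varepsilon))$ whose Jacobian determinant $J$ satisfies $\varepsilon\le J\le M+1$ a.e., $\int_IJ=1$ and $\int_I|J-f|\le8\varepsilon$.*

*Proof.* Extend $f$ periodically and replace it by a Fejér mean, at $L^1$ error at most $\varepsilon$. It is now a trigonometric polynomial with mean one and $0\le f\le M$. Norms below are taken over $I$, and $\|f\|_2^2\le M$.

**Step 1: Choose a direction.** For $a>0$ and a unit vector $\theta$, set
$$u_0(x)=\sum_{\substack{\xi\in\mathbb Z^d\setminus\{0\}\\|\xi\cdot\theta|\ge a\|\xi\|}}\frac{\hat f(\xi)e^{2\pi i\xi\cdot x}}{2\pi i\,\xi\cdot\theta},\qquad h(x)=\theta\cdot x+u_0(x),\qquad g=\partial_\theta h-f.$$
By Parseval's identity, $\|\nabla u_0\|_2^2\le M/a^2$. By (2), a random $\theta$ omits a given frequency with probability at most $2a\sqrt d$. Fix $\theta$ with $\|g\|_2^2\le2aM\sqrt d$.

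Let $\mathcal M_\perp$ be the centered maximal operator over $(d-1)$-dimensional discs orthogonal to $\theta$. Let $\mathcal M_\theta$ be the one over segments parallel to $\theta$. By Stein's theorem and Fubini, both have absolutely bounded norm on $L^2(\mathbb R^d)$. The same bounds hold for periodic functions: bound the radii, restrict to a large cube, and let the cube and then the radii grow. Define the periodic set
$$E=\{\mathcal M_\perp\|\nabla u_0\|\le\Lambda\}\cap\{\mathcal M_\theta\mathcal M_\perp|g|\le\varepsilon/2\}.$$
Take $a=c\varepsilon^3/(M^2\sqrt d)$ and $\Lambda=CM/(a\sqrt\varepsilon)$. Then $\|g\|_2\le\varepsilon$, and Chebyshev's inequality gives $|I\setminus E|\le\varepsilon/M$.

**Step 2: Bound increments on $E$.** Let $x,y\in E$, and write $y-x=t\theta+w$ with $w\perp\theta$. Let $\bar h(z)$ be the average of $h$ over the orthogonal disc of radius $r=d\|w\|$ about $z$, with $\bar h=h$ if $w=0$.

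- Integrating along radii gives $|h-\bar h|\le\Lambda r$ at $x$ and at $y$.
- Since $\partial_\theta h=f+g$ and $x\in E$, we have $\bar h(x+t\theta)-\bar h(x)\le Mt_++\varepsilon|t|$.
- Each disc of radius $r$ centered between $x+t\theta$ and $y$ lies in the disc of radius $(1+1/d)r$ about $y$. The larger disc has at most three times the volume, so $\bar h(y)-\bar h(x+t\theta)\le3\Lambda\|w\|$.

Adding these bounds gives
$$h(y)-h(x)\le p(y-x),\qquad p(t\theta+w):=Mt_++\varepsilon|t|+4d\Lambda\|w\|.$$

**Step 3: Extend from $E$.** The function $p$ is subadditive. Hence $\tilde h(y)=\inf_{x\in E}\{h(x)+p(y-x)\}$ is finite, equals $h$ on $E$, and satisfies $\tilde h(y)-\tilde h(x)\le p(y-x)$ everywhere. In particular $-\varepsilon\le\partial_\theta\tilde h\le M+\varepsilon$, and $u=\tilde h-\theta\cdot x$ is periodic. The derivatives of $h$ and $\tilde h$ agree a.e. on $E$, so $\|\partial_\theta\tilde h-f\|_1\le3\varepsilon$.

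Set $G(x)=x+(1-2\varepsilon)u(x)\theta$. Then
$$J=2\varepsilon+(1-2\varepsilon)\partial_\theta\tilde h\in[\varepsilon,M+1],$$
so $G$ is a bijection on each line parallel to $\theta$. Periodicity gives $\int_IJ=1$. The $L^1$ distance from $J$ to the original density is at most $4\varepsilon+3\varepsilon+\varepsilon$.

**Step 4: Bound the cost.** Conjugate $G$ by the map that scales the $\theta$ direction by $1/(4d\Lambda)$. That map has cost $O(\log(dM/\varepsilon))$. The conjugate is $x+v(x)\theta$, where $v$ is $1$-Lipschitz orthogonally to $\theta$.

Use the motion $x+sv(x)\theta$, $0\le s\le1$. If two starting points differ by $t\theta+w$, their values of $v$ differ by $(j-1)t+\zeta$, with $j\in[\varepsilon,M+1]$ and $|\zeta|\le\|w\|$. Their distance $\Delta$ at time $s$ satisfies $\|w\|\le\Delta$ and $(1-s+sj)|t|\le2\Delta$. Their relative speed is therefore at most
$$\Delta\left(1+\frac{2|j-1|}{1-s+sj}\right).$$
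As in Lemma 9(b), the cost is at most $1+2\log(1/\varepsilon)+2\log(M+1)$. ∎

**Lemma 12 (Bounded densities).** *Let $f\le M$ be a probability density on $I$ and $0<\varepsilon\le1/2$. Some composition $H$ of $O(\log(dM/\varepsilon))$ steps satisfies $\mathrm{TV}(H_\#\lambda_I,f\lambda_I)\le\varepsilon$.*

*Proof.* After replacing $\varepsilon$ by $\varepsilon/6$, it suffices to obtain error $6\varepsilon$. Take $G$ from Lemma 11 and put $\Omega=G(I)$. Then $|\Omega|=1$, and $G^{-1}_\#\lambda_\Omega=J\lambda_I$ is within $4\varepsilon$ of $f\lambda_I$.

The map $G$ is $L_0$-bi-Lipschitz with $L_0=(dM/\varepsilon)^{O(1)}$. Let $\kappa=\varepsilon/(d(M+1))$ and $n=\lceil4\sqrt dL_0/\kappa\rceil$. The set $G((1-\kappa)I)$ has volume at least $1-\varepsilon$, and every cube of the grid $n^{-1}\mathbb Z^d$ that meets it lies in $\Omega$. There are thus between $(1-\varepsilon)n^d$ and $n^d$ such cubes. Match them with distinct grid cubes of $I$.

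By Lemma 10, the centers can be routed from $I$ to $\Omega$ at cost $\ell=O(\log(dM/\varepsilon))$. Squeeze the $(1-\kappa)$-cores by $s=e^{-\ell}/(2\sqrt d)$, translate each along the path of its center, and undo the squeeze. Points in different cores stay at least half as far apart as their centers, so the middle phase costs at most $2\ell$.

This translates cores of total volume at least $1-2\varepsilon$ onto disjoint subsets of $\Omega$. Follow it by $G^{-1}$ and apply Lemma 9(a). ∎

## B Universal Achievability: Proofs and Additional Details

The *canonical map* between two boxes is the affine bijection with positive diagonal matrix. A map $\Psi:U\to Q$ between boxes is *$P$-admissible* if it is a smooth diffeomorphism, equals the canonical map near $\partial U$, and has all singular values of $D\Psi$ in $[1/P,P]$.

### B.1 Carrying Boxes

The boxes in the next lemma may have very different sizes.

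**Lemma 13 (Carrying).** *Let $P\ge d$, and let $U,Q$ have all sides in $[1/P,P]$. Let $(C_i)$ and $(D_i)$ be finite families of boxes such that:*

1. *the boxes $(1+1/P)C_i$ are disjoint and lie in $(1-1/P)U$, and likewise for the $D_i$ in $Q$;*
2. *for each $i$, all sides of $C_i$ and $D_i$ lie in an interval $[r_i,Pr_i]$;*
3. *the map taking the center of each $C_i$ to the center of $D_i$ has cost at most $\log P$.*

*Then some $P^{O(1)}$-admissible map $U\to Q$ takes each $C_i$ canonically onto $D_i$.*

*Proof.* Applying canonical maps and replacing $P$ by a fixed power, we may assume $U=Q=[-1,1]^d$.

**Step 1: Shrink the boxes.** Choose an even $p$ with $d^{1/p}\le1+1/(3P)$. Let $g$ be smooth and linear near $0$, with $1/P'\le g'\le P'$. The *radial map* $x\mapsto g(\|x\|_p)x/\|x\|_p$ is then a smooth diffeomorphism. It is $3P'$-bi-Lipschitz for $\|\cdot\|_p$, hence $3\sqrt dP'$-bi-Lipschitz for the Euclidean norm.

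Let $s=1/(4P^3)$. Take $g(r)=sr$ for $r\le1+1/(3P)$ and $g(r)=r$ for $r\ge1+2/(3P)$, with $P'=P^{O(1)}$. Transplant this radial map to each $C_i$ by the canonical map $[-1,1]^d\to C_i$. The supports are disjoint. We obtain a $P^{O(1)}$-bi-Lipschitz diffeomorphism $\Sigma_C$ that shrinks every $C_i$ homothetically to $sC_i$. Define $\Sigma_D$ in the same way.

**Step 2: Move the small boxes.** Take a motion of the centers as in condition 3. By adding a common translation, assume that the first center moves linearly. Centers $i$ and $j$ always stay at least $(r_i+r_j)/(2P)$ apart and at most $2\sqrt dP$ apart.

First deform each $2sC_i$ about its center into a translate of $2sD_i$, interpolating the side lengths geometrically. Then translate it along the path of its center. Box $i$ always lies within $r_i/(4P)$ of its center. Thus points of different boxes are at least half as far apart as their centers, and both phases cost $O(\log P)$. The boxes stay within radius $4P^2$ of the origin. Adding $\{\|x\|\ge8P^2\}$ as a stationary set therefore keeps the cost at $O(\log P)$.

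Convert this motion into steps as in Lemma 9(a). Each step is affine on the current copies of the boxes $2sC_i$. Mollify each displacement with an even kernel of sufficiently small support. This preserves its Lipschitz bound and its values on the current copies of $sC_i$.

We obtain a smooth $P^{O(1)}$-bi-Lipschitz diffeomorphism $\Theta$. It takes $sC_i$ canonically onto $sD_i$ and is the identity outside the ball of radius $9P^2$.

**Step 3: Localize.** Let $h$ be a radial map with $P'=P^{O(1)}$, with $g(r)=r$ for $r\le1-1/(2P)$, and with $g(9P^2)<1$. It fixes $(1-1/P)U$ pointwise and maps the ball of radius $9P^2$ into the interior of $U$. The required map is $h\,\Sigma_D^{-1}\,\Theta\,\Sigma_C\,h^{-1}$. ∎

### B.2 Splitting a Cell

From now on $0<\varepsilon\le1/(100d)$. A *cell* is a triple $(U,Q,\mu)$ consisting of a latent box $U$, an action box $Q$, and an absolutely continuous measure $\mu$ on $Q$ of mass $|U|$. Its *density* is $|U|/|Q|$. It has *margin* $\kappa$ if $\mu$ is carried by $(1-\kappa)Q$. It is *normalized* if $|U|=|Q|=1$.

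**Lemma 14 (Splitting).** *Let $(U,Q,\mu)$ be a normalized cell with margin $\varepsilon^8$, where $U$ has aspect at most $1/\varepsilon$ and $Q$ has aspect at most $2$. Let $b\ge\varepsilon^{-9}$. There are finitely many cells $(U_i,Q_i,\mu_i)$, with disjoint $U_i\subseteq U$ and disjoint $Q_i\subseteq Q$, such that:*

1. *$\mu_i\le\mu$ and $\sum_i|\mu_i|\ge1-4\varepsilon$;*
2. *each has margin $\varepsilon^2$ and density at least $\varepsilon/2$, each $U_i$ has aspect at most $1/\varepsilon$, and each $Q_i$ is a cube of side at most $1/b$;*
3. *some $b^{O(1)}$-admissible map $U\to Q$ takes each $U_i$ canonically onto $Q_i$.*

*Proof.* **Step 1: Cut the action box.** Consider a randomly shifted grid of cubes $R_i$ of side $1/b$. For some shift, the masses $p_i=\mu((1-2\varepsilon^2)R_i)$ sum to at least $1-2d\varepsilon^2\ge1-\varepsilon$. Cubes with $p_i>0$ lie in $(1-\varepsilon^8/2)Q$. Discard those with $p_i<\varepsilon b^{-d}$, which loses at most $\varepsilon$.

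**Step 2: Cut the latent box.** We use the following fact, in the spirit of [21]. Suppose a box has aspect at most $1/\varepsilon$, and finitely many weights have total at most its volume. After discarding at most an $\varepsilon$ fraction of the weight, the others are the volumes of disjoint sub-boxes of aspect at most $1/\varepsilon$.

To prove it, shrink the box until its volume equals the total weight. If one weight has share above $1-\varepsilon$, keep only that weight and give it a homothetic copy of the box. Otherwise the weights split into two groups of share at least $\varepsilon$ each: either one weight has share in $[\varepsilon,1-\varepsilon]$, or we can add weights until their share first reaches $\varepsilon$. Cut the longest side in this proportion. Both pieces have aspect at most $1/\varepsilon$, and we recurse.

Apply this fact to $(1-\varepsilon^2)U$ with weights $(1-\varepsilon^2)^dp_i$. Shrink the resulting boxes by $1-\varepsilon^2$ to obtain $U_i$. Put $Q_i=(1-\varepsilon^2)R_i$, and let $\mu_i$ be $(1-\varepsilon^2)^{2d}$ times the restriction of $\mu$ to $(1-2\varepsilon^2)R_i$. Claims 1 and 2 follow.

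**Step 3: Match the boxes.** Since $|U_i|\ge\varepsilon b^{-d}/2$, all sides of the $U_i$ and $Q_i$ lie in $[\varepsilon^2/b,1/\varepsilon]$. Lemma 10 routes the centers at cost $O(\log b)$, and Lemma 13 gives claim 3. ∎

### B.3 Amplifying a Cell

Put $M=\varepsilon^{-3}$ and $\kappa=\varepsilon^7$. We first locate the boxes on which the density exceeds $M$, while keeping the mass away from their boundaries.

**Lemma 15 (Stopping with margins).** *Let $Q$ be a unit cube, and let $\mu$ be a probability measure with density $g$ carried by $(1-\varepsilon^2)Q$. There are finitely many disjoint boxes $R\subseteq(1-\varepsilon^2/4)Q$ of aspect at most $2$ that together carry $\mu$. Each is labeled* dense *or* flat*, and with $f_R=\mu(R)/|R|$:*

1. *$f_R\le2M$ for all $R$, and $f_R>M$ for dense $R$;*
2. *$\sum_{R\text{ flat}}\int_R|g-f_R|\le\varepsilon$;*
3. *$\sum_R\mu(R\setminus(1-\kappa)R)\le4\varepsilon$.*

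*Proof.* For $\omega\in[-\varepsilon^2/8,\varepsilon^2/8]^d$, the cube $\omega+(1-\varepsilon^2/2)Q$ carries $\mu$ and lies in $(1-\varepsilon^2/4)Q$. Bisect it repeatedly, one coordinate per generation in cyclic order. Call the resulting boxes *shifted*, and call those for $\omega=0$ *unshifted*.

Let $j(x)\le\infty$ be the first generation at which the unshifted box containing $x$ has average density above $M/\varepsilon$. Put $n=d\lceil\log_2(2/\kappa)\rceil$. Then $n$ generations shrink every side to at most $\kappa/2$ of its length, and $2n+1\le\varepsilon^{-2}$. Call $B\setminus(1-\kappa)B$ the *rim* of a box $B$.

**Step 1: Choose the shift.** Fix a point and a generation, and let $\omega$ be uniform. In each coordinate, the shifts that put the point in a rim form a periodic set of relative measure $\kappa$ and period at most $1$. So the point lies in a rim with probability at most $5d\kappa/\varepsilon^2$.

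Call $x$ *unlucky* if it lies in a shifted rim at some generation within $n$ of $j(x)$. Since $j$ does not depend on $\omega$, the expected mass of unlucky points is at most $5d\kappa/\varepsilon^4\le\varepsilon$. Fix $\omega$ for which this mass is at most $\varepsilon$.

**Step 2: Stop.** By martingale convergence, there is a generation $N$ at which the shifted averages of $g$ are within $\varepsilon$ of $g$ in $L^1$. Stop at the first shifted box with average above $M$, and call it dense. If there is none by generation $N$, stop there and call the box flat. The initial average is at most $2$, and a bisection at most doubles it. Claims 1 and 2 follow.

**Step 3: Bound the mass in the rims.** Let $\tau(x)$ be the stopping generation. Rim points fall into three cases.

- If $|\tau(x)-j(x)|\le n$, then $x$ is unlucky. These points have mass at most $\varepsilon$.
- Suppose $j(x)>\tau(x)+n$ and $x$ is in the rim of $R$. The unshifted box of generation $\tau(x)+n$ containing $x$ has average at most $M/\varepsilon$. Up to a null set, it lies in $(1+\kappa)R\setminus(1-2\kappa)R$, which has volume at most $4d\kappa|R|$. The total mass is at most $4d\kappa M/\varepsilon\le\varepsilon$.
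- Suppose $\tau(x)>j(x)+n$. Let $B$ be the unshifted box of generation $j(x)$ containing $x$. The shifted box of generation $j(x)+n$ containing $x$ has average at most $M$ and lies in $(1+\kappa)B$. Such points of $B$ have mass at most $2M|B|\le2\varepsilon\mu(B)$. The boxes $B$ are disjoint, so the total is at most $2\varepsilon$. ∎

The *tiles* of a box are the $m^d$ congruent boxes obtained by dividing every side into $m$ equal parts. The *core* of a tile $B$ is $(1-\varepsilon^2)B$.

**Lemma 16 (Amplification).** *There is an absolute constant $C_0$ such that the following holds with $m=\lceil\varepsilon^{-C_0}\rceil$. Let $(U,Q,\mu)$ be a normalized cell with margin $\varepsilon^2$, where $Q$ is a cube and $U$ has aspect at most $1/\varepsilon$. There are an $\varepsilon^{-O(1)}$-admissible map $\Psi:U\to Q$, finitely many cells $(U_i,Q_i,\mu_i)$ with disjoint $Q_i\subseteq Q$, and a measure $\mu_0$ carried by $Q\setminus\bigcup_iQ_i$, such that:*

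1. *$\mu_0\le\mu$, $\mu_0\le\Psi_\#\lambda_U$, $\mu_i\le\mu$, and $|\mu_0|+\sum_i|\mu_i|\ge1-O(\varepsilon)$;*
2. *each cell has margin $\varepsilon^8$ and density in $[M/2,4M]$, and $U_i,Q_i$ are homothetic boxes of aspect at most $2$;*
3. *if $A_i:U_i\to Q_i$ is canonical, then $\Psi^{-1}A_i$ is a translation on the core of each tile of $U_i$.*

Here $U_i$ is only a coordinate box and need not lie in $U$.

*Proof.* **Step 1: Transport the averages.** Take the boxes of Lemma 15, and let $f$ equal $f_R$ on each $R$ and zero elsewhere. Compose the canonical map $U\to Q$ with the map of Lemma 12. This gives a bijection $H$ of $\mathbb R^d$ of cost $O(\log(1/\varepsilon))$ with $\mathrm{TV}(H_\#\lambda_U,f\lambda_Q)\le\varepsilon$. It is $L_0$-bi-Lipschitz with $L_0=\varepsilon^{-O(1)}$. Define
$$W_R=(1-\varepsilon^2)U\cap H^{-1}((1-\kappa)R),\qquad w_R=\min\{|W_R|,\ \mu((1-\kappa)R)\}.$$
We have $\sum_R(\mu(R)-|W_R|)_+\le\varepsilon+d\kappa+d\varepsilon^2\le3\varepsilon$. Together with Lemma 15, this gives $\sum_R(\mu(R)-w_R)\le7\varepsilon$.

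Discard $R$ if $w_R<\mu(R)/2$ or $f_R<\varepsilon$. The remaining boxes satisfy
$$\sum_Rw_R\ge1-O(\varepsilon),\qquad \varepsilon/2\le w_R/|R|\le2M.$$

**Step 2: Choose latent tiles.** Let $Q_R=(1-\kappa/2)R$, and let $s_R$ be the shortest side of $R$. Tile $\mathbb R^d$ by translates of a box that is homothetic to $R$ and has volume $w_R/m^d$. These boxes have shortest side at least $\varepsilon s_R/m$ and diameter at most $4\sqrt dMs_R/m$.

If $C_0$ is large enough, every such box meeting $W_R$ lies in $(1-\varepsilon^2/2)U\cap H^{-1}(Q_R)$. At least $m^d$ of them meet $W_R$, because $|W_R|\ge w_R$. Select $m^d$ of these as the latent tiles for $R$. Latent tiles for different $R$ are disjoint.

**Step 3: Straighten the map.** For each latent tile $B$, let $D_B$ be the cube of side $\varepsilon^2s_R/(mL_0)$ centered at the image under $H$ of the center of $B$. Then $2D_B\subseteq H(B)\subseteq Q_R$. Apply Lemma 13, using $H$ to move the centers. This gives an $\varepsilon^{-O(1)}$-admissible map $U\to Q$ taking the core of each $B$ canonically onto $D_B$.

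Now work inside one $R$, rescaled by $1/s_R$. The centers of its $m^d$ cubes $D_B$ are $\varepsilon^{O(1)}$-separated, and so are the centers of the tiles of $Q_R$. Lemmas 10 and 13 give an $\varepsilon^{-O(1)}$-admissible map $R\to R$ taking these cubes canonically onto the cores of the tiles of $Q_R$. Each such map is the identity near $\partial R$, so together they extend by the identity to a diffeomorphism of $Q$.

Let $\Psi$ be the composition of the two stages. On each tile core of $Q_R$, the map $\Psi^{-1}$ is a homothety with Jacobian $w_R/|Q_R|$.

**Step 4: Define the output.** For dense $R$, let $U_R$ be a box homothetic to $Q_R$ of volume $w_R$. Let $\mu_R$ be the restriction of $\mu$ to $(1-\kappa)R$, scaled down to mass $w_R$. These cells satisfy claims 2 and 3.

For flat $R$, let $\mu_0$ have density $\min\{g,w_R/|R|\}$ on the tile cores of $Q_R$, where $g$ is the density of $\mu$. Set $\mu_0=0$ elsewhere. Then $\mu_0\le\mu$ and $\mu_0\le\Psi_\#\lambda_U$. The cores fill at least a $1-\varepsilon$ fraction of $R$, and $w_R/|R|\le f_R$. Hence
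$$\mu_0(R)\ge(1-\varepsilon)w_R-\int_R|g-f_R|.$$
Summing over $R$ proves claim 1. ∎

### B.4 Proof of Universal Achievability (Theorem 4)

Let $\varepsilon_n=c\eta/(dn^2)$ with $c$ small, and put
$$\vartheta_n=\varepsilon_n^{C_0+3},\qquad b_n=\varepsilon_n^{-C_0-9}.$$
We build a tree of cells and a diffeomorphism $F_1$ of $\mathbb R^d$. Initially $F_1$ is the dilation by $2$ about the center of $I$. The root is $(I,2I,\nu)$, at level $1$.

**Step 1: The recursion.** For a cell $(U,Q,\mu)$ awaiting refinement, let $A:U\to Q$ be canonical. Its *chart* is
$$\chi=A^{-1}F_1:\ F_1^{-1}(Q)\to U.$$
The cell is *clean* if $\chi$ is a translation. The root is clean.

To refine a cell at level $n$, rescale $U$ and $Q$ to volume one and apply Lemma 14 or 16 with $\varepsilon=\varepsilon_n$ and $b=b_n$. Undo the rescaling, and replace $F_1=A\chi$ by $\Psi\chi$ on $F_1^{-1}(Q)$, where $\Psi$ is the map supplied by the lemma. Since $\Psi=A$ near $\partial U$, the result is again a smooth diffeomorphism. The output cells have level $n+1$.

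Start by amplifying the root. Whenever a clean cell at level $l$ has been amplified, treat each child $(U',Q',\mu')$ as follows.

- Split the child and its descendants repeatedly. Stop a branch when its latent box has diameter at most $\vartheta_l|U'|^{1/d}$.
- If that latent box lies in a tile core of $U'$, amplify the cell. Otherwise discard it.

The chart of the child has singular values in $[\varepsilon_l^{C},\varepsilon_l^{-C}]$, and its inverse is a translation on each tile core of $U'$. Splitting only restricts the chart, because the splitting map is canonical on each new box. Hence every cell that we amplify is clean.

The child is split at least once, so each amplified cell has a cube as its action box. The other aspect and margin hypotheses hold because $\varepsilon_n$ decreases.

**Step 2: The density grows.** We claim that a cell at level $n$ has density $D$ satisfying
$$2^{\,n-1-d}\le D\le1/\rho.\tag{3}$$
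The upper bound follows from $|U|=|\mu|\le\nu(Q)\le|Q|/\rho$. The lower bound holds at the root.

Let an amplified cell at level $l$ have density $D_l$. Its child $(U',Q',\mu')$ has density $D'\ge D_l\varepsilon_l^{-3}/2$. Consider a descendant of this child at level $n>l+1$, obtained by splitting, that is about to be split again. Its diameter and aspect give $|U|^{1/d}\ge\vartheta_l\varepsilon_{n-1}^2|U'|^{1/d}$. Therefore
$$(D/D')^{1/d}\ge\vartheta_l\,\varepsilon_{n-1}^2\prod_{i=l+1}^{n-1}b_i\ge\prod_{i=l+1}^{n-1}\varepsilon_i^{-3}\ge1.$$
So every cell that is split in this phase, at a level $n\ge l+1$, satisfies
$$D\ge\tfrac12D_l\prod_{i=l}^{n-1}\varepsilon_i^{-3}\ge2^{\,n-l}D_l.$$
Its children have density at least $\varepsilon_nD/2$. Since $\varepsilon_n\ge\varepsilon_{n-1}/4$, the first inequality in this display shows that their density is at least $2^{\,n+1-l}D_l$. Induction over the phases proves (3).

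In particular, the tree is finite and has depth at most $d+1+\log_2(1/\rho)$.

**Step 3: Derivative bounds.** Refining a cell of level $n$ and density $D$ makes $F_1=\Psi\chi$ on the affected region. The singular values there lie in
$$\big[D^{-1/d}\varepsilon_n^{C},\ D^{-1/d}\varepsilon_n^{-C}\big].$$
By (3), the upper endpoint is at most
$$2\cdot2^{-(n-1)/d}\big(dn^2/(c\eta)\big)^C.$$
Its maximum over all $n\ge1$ is $(d/\eta)^{O(1)}$.

The depth bound gives $\varepsilon_n^{-1}\le(d\log(e/\rho)/\eta)^{O(1)}$, and (3) gives $D^{-1/d}\ge\rho^{1/d}$. Thus all three derivative bounds of the theorem hold for $F_1$ after every refinement.

**Step 4: Total variation.** Each refinement at level $n$ loses an $O(\varepsilon_n)$ fraction of the mass of its cell.

Now consider the latent boxes discarded below a child $(U',Q',\mu')$ of an amplification at level $l$. They are disjoint. By the choice of $\vartheta_l$, a stopped box that meets $(1-2\varepsilon_l^2)B$, for a tile $B$ of $U'$, lies in the core of $B$. The discarded boxes therefore have total volume, and hence total mass, at most $2d\varepsilon_l^2|U'|\le\varepsilon_l|U'|$.

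The cells at any one level have total mass at most one, so the total loss is $O(\sum_n\varepsilon_n)\le\eta/2$. All remaining mass lies in the measures $\mu_0$ produced by amplifications. These are carried by disjoint sets, on whose preimages $F_1$ is never changed again. Since amplified cells are clean, the sum of these measures is dominated by both $\nu$ and $(F_1)_\#\lambda_I$. Hence $\mathrm{TV}((F_1)_\#\lambda_I,\nu)\le\eta/2$.

Finally, set $F=F_1\circ\psi_{\eta/2}$. This adds at most $\eta/2$ to the error and changes the singular values by a factor of at most $8d/\eta$. ∎

### B.5 Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Apply the construction above to the uniform law on $S$. For $q=1$ we are done.

For $q>1$, insert the coordinatewise zigzag $t\mapsto\operatorname{dist}(qt,2\mathbb Z)$ between $\psi_{\eta/2}$ and $F_1$. Define it by this formula on $[0,1]$ and continue its end pieces linearly outside. It preserves $\lambda_I$. Over the interior of $I$ it is $q^d$-to-one, with all singular values equal to $q$.

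The set $F_1^{-1}(I)$ is a compact subset of the interior of $I$, because $F_1(I)=2I$. We can therefore round the corners of the zigzag without changing the head on the preimage of $I$ or enlarging that preimage. The resulting smooth head has the stated properties. ∎

*Proof of Corollary 6.* Average $\nu$ over finer and finer grids to obtain measures $\nu_n$ with bounded densities that converge weakly to $\nu$. Let $F^{(n)}$ be the heads given by Theorem 4. They share the Lipschitz constant $L$. Each maps at least half of the Gaussian mass into $I$, so the values $F^{(n)}(0)$ are bounded.

By Arzelà–Ascoli, a subsequence converges locally uniformly to an $L$-Lipschitz map $F$. Its action laws converge weakly to $F_\#\gamma$. Total variation is jointly lower semicontinuous under weak convergence, so $\mathrm{TV}(F_\#\gamma,\nu)\le\eta$. ∎

## C Refinement Steps: Proofs and Additional Details

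### C.1 Proof of the Logarithmic Law (Theorem 7)

**(i) Upper bound.** Put $b=\lceil2\sqrt d/\delta\rceil$ and $n=b\lceil3/\eta\rceil$. Partition $I$ into $b^d$ action cubes $R$, each of diameter at most $\delta/2$, assigning boundary points arbitrarily. Separately, divide $I$ into $n^d$ latent cubes.

Assign $\lfloor n^d\nu(R)\rfloor$ latent cubes to each $R$. The unassigned volume is at most $(b/n)^d\le\eta/3$. Each $R$ contains $n^d$ centers of subcubes of side $1/(bn)$. Give its assigned latent cubes distinct destinations among these centers.

By Lemmas 10 and 9(a), a composition $H$ of $O(\log\frac d{\delta\eta})$ steps takes the center of each assigned cube to its destination. Its Lipschitz constant is at most $L_0=(d/(\delta\eta))^{O(1)}$.

Precede $H$ by a grid squeeze that brings the $(1-\eta/(3d))$-core of each latent cube within $\delta/(4L_0)$ of its center. Precede that by $\psi_{\eta/3}$. The total number of steps remains $O(\log\frac d{\delta\eta})$. Mollify the steps so that their composition $F$ changes uniformly by at most $\delta/4$.

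Let $E_R$ be the event that $\psi_{\eta/3}(Z)=(\Phi(Z_1),\dots,\Phi(Z_d))$ and that this point lies in a core assigned to $R$. These events are disjoint, with $\Pr[E_R]\le\nu(R)$ and $\sum_R\Pr[E_R]\ge1-\eta$. We can thus couple $A\sim\nu$ to $Z$ so that $A\in R$ on $E_R$. On that event, $\|F(Z)-A\|\le\delta$.

**(ii) Lower bound.** We use the isoperimetric method of [1, 4, 6]. Let $F$ be $L$-Lipschitz. The coupling provides sets $V_v$, for $v\in\{0,1\}^d$, such that $F(V_v)$ lies within $\delta$ of $v$ and
$$\gamma(V_v)\le2^{-d},\qquad\sum_v\gamma(V_v)\ge1-\eta.$$
These sets are at mutual distance at least $1/(2L)$.

Define $x_d$ by $\Phi(-x_d)=2^{-d}$, so that $x_d\ge\max\{2/3,c\sqrt d\}$. Put $r=\min\{x_d,1/(4L)\}$. The open $r$-neighborhoods of the sets $V_v$ are disjoint. Suppose $\gamma(V_v)=\Phi(-x)>0$, so that $x\ge x_d$. By Gaussian isoperimetry, the neighborhood of $V_v$ has measure at least
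$$\Phi(-x+r)\ge\Phi(-x)+r\Phi'(x)\ge(1+rx_d)\,\gamma(V_v).$$
Summing gives $rx_d\le\eta/(1-\eta)\le1/9$. This rules out $r=x_d$, so $L\ge x_d(1-\eta)/(4\eta)\ge c\sqrt d/\eta$.

If $F$ is a composition of $K$ steps, we obtain $(3/2)^K\ge x_d(1-\eta)/(4\eta)\ge3/2$. Hence $K\ge1$ and $K\ge c\log(d/\eta)$.

Also $F^{-1}$ is $2^K$-Lipschitz, and the $\delta$-neighborhood of $\{0,1\}^d$ has volume at most $(4\delta)^d$. Its preimage has Gaussian mass at least $1/2$, and so has volume at least $1$. Thus $2^K\ge1/(4\delta)$. Combining the bounds gives $K\ge c\log\frac d{\delta\eta}$. ∎

### C.2 Proof of Refinement Without Tolerance (Theorem 8)

Compose $\psi_{\eta/3}$ with the map of Lemma 12 for $M=1/\rho$ and $\varepsilon=\eta/3$. This uses $O(\log\frac d{\rho\eta})$ steps and has error at most $2\eta/3$.

It remains to make the steps smooth. The mollifications $H_n$ of a step $H$ are smooth steps. They converge to $H$ uniformly, and their derivatives converge a.e. and boundedly. The operators
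$$q\mapsto(q\circ H_n)\det DH_n$$
are invertible isometries of $L^1$. By dominated convergence, they converge to the corresponding operator for $H$ on continuous compactly supported functions, and hence on all of $L^1$.

Their inverses are the pushforward operators on densities, which therefore also converge strongly. So do finite compositions of them. A sufficiently fine mollification adds at most $\eta/3$ to the error. ∎
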